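# Structured condition numbers at a finite perturbation level for linear systems with parameterized quasiseparable coefficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured condition number of a linear system $AX=B$ with a $\{1;1\}$-quasiseparable coefficient matrix is a limit in which the size $\eta$ of the parameter perturbations tends to zero. We ask whether the worst-case error can be computed without passing to this limit. For $\{1;1\}$-quasiseparable matrices, nonsingularity of all perturbed matrices can be decided in $O(n)$ operations, and the worst-case error then has a fully polynomial approximation scheme. Its exact evaluation is NP-hard, even for relative perturbations of any fixed rational size $\eta\in(0,1)$. For order $\{1;2\}$, the nonsingularity test is already NP-hard. For tridiagonal matrices under relative perturbations with $\eta<1$, the exact value is obtained in $O(n\log^3n)$ operations per right-hand side. More generally, this cost suffices for the exact solution hull of every regular tridiagonal interval system in which each off-diagonal interval excludes zero or equals $\{0\}$. All operation counts refer to exact arithmetic.

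## 1 Introduction

A condition number predicts how far the solution of a problem moves when the data move infinitesimally. Data are usually known only up to a positive tolerance, and the condition number does not say whether its prediction is still valid at that tolerance. We study this issue for the multiple right-hand side linear system

$$AX=B,\qquad A\in\mathbb R^{n\times n},\quad 0\ne B\in\mathbb R^{n\times m},\tag{1.1}$$

where $A=A(\Omega)$ is a nonsingular $\{1;1\}$-quasiseparable matrix given by a vector $\Omega$ of $7n-8$ parameters [9].

Let $\mathcal E$ and $F$ be nonnegative weights of the same sizes as $\Omega$ and $B$. Zeros in $F$ preserve the sparsity pattern of $B$. For $\eta>0$, define the *condition number at level $\eta$* by

$$\mathscr K(\eta)=\sup\left\{\frac{\|\delta X\|_{\max}}{\eta\|X\|_{\max}}:\ A(\Omega+\delta\Omega)(X+\delta X)=B+\delta B,\ |\delta\Omega|\le\eta\mathcal E,\ |\delta B|\le\eta F\right\}.\tag{1.2}$$

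We put $\mathscr K(\eta)=\infty$ if one of the perturbed matrices is singular. The *natural weights* are $\mathcal E=|\Omega|$ and $F=|B|$.

An explicit formula for $\lim_{\eta\to0}\mathscr K(\eta)$ was found by Dopico and Pomés [6] for $m=1$, and by Meng, Diao and Yu [14] for multiple and sparse right-hand sides. These papers show that the limit can be far below the unstructured condition number. In that situation unstructured bounds may be useless, but the structured limit need not be reliable either. Section 6 gives a $4\times4$ system for which the structured prediction of the error is $5\cdot10^{-8}$, the unstructured one is $4\cdot10^{8}$, and the true worst-case error is about $16$. This leads to our question: *can $\mathscr K(\eta)$ itself be computed?*

The closest earlier work belongs to interval analysis, where the entries of a matrix vary independently. For general interval matrices, testing nonsingularity is NP-hard [16], and so is finding the exact range of a solution component [18]. The latter problem stays hard for band matrices [13] and when all inputs have the same accuracy [12]. For tridiagonal interval matrices, Bar-On, Codenotti and Leoncini [2] gave a linear-time nonsingularity test. Hladík [10, Section 2] listed the exact solution hull of tridiagonal systems as an open problem. It was recently shown to be NP-hard, even when all matrices in the family are nonsingular; see Colbrook and Stepaniants [5, Problems IV-02 and IV-04]. These results do not decide our question. The entries of $A(\Omega+\delta\Omega)$ are dependent, and the natural weights allow only very special intervals.

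In this paper we obtain the following classification. The algorithms in the second row allow arbitrary weights. The other statements concern the natural weights and $0<\eta<1$, and the hardness results hold for each fixed rational $\eta$.

| Coefficient matrix | Deciding $\mathscr K(\eta)<\infty$ | Approximating $\mathscr K(\eta)$ | Exact value |
|---|---|---|---|
| tridiagonal ($a_k=b_k=0$ in (2.1)) | $O(n)$ [2] | see next column | $O(mn\log^3n)$ |
| $\{1;1\}$-quasiseparable | $O(n)$ | fully polynomial scheme | NP-hard |
| $\{1;2\}$-quasiseparable | NP-hard | NP-hard for any factor | NP-hard |

The algorithms treat every entry of $X$ separately, so they also yield two results on tridiagonal interval systems whose matrices are all nonsingular. First, the hull problem shown to be hard in [5] has a fully polynomial approximation scheme. Second, it is solvable exactly in nearly linear time if each off-diagonal interval excludes zero or equals $\{0\}$. No diagonal dominance or sign condition on $A^{-1}$ is needed.

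The rest of the paper is arranged as follows. Section 2 collects recurrences for quasiseparable systems and two tools from planar geometry. Section 3 contains the nonsingularity test and the approximation scheme. The exact tridiagonal algorithm is given in Section 4 and the hardness results in Section 5. Sections 6 and 7 contain an example and concluding remarks.

**Notations.** Absolute values and inequalities are entrywise, $\|X\|_{\max}=\max_{i,j}|X_{ij}|$, and $e_i$ is the $i$-th unit vector. The adjugate of $A$ is $\operatorname{adj}A$. A function is *multiaffine* if it is affine in each variable separately. Intervals are compact and may be points. Polygons are convex and may be segments or points. An *operation* is an exact arithmetic operation or a comparison. We assume $n\ge2$.

## 2 Preliminaries

In this section we show that the two parts of a quasiseparable system, on either side of an index $k$, interact through only three numbers each. We then recall how to handle the planar point sets to which this leads.

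### 2.1 Quasiseparable systems

The entries of a $\{1;1\}$-quasiseparable matrix are

$$A_{ij}=\begin{cases}p_ia_{i-1}\cdots a_{j+1}q_j,&i>j,\\ d_i,&i=j,\\ g_ib_{i+1}\cdots b_{j-1}h_j,&i<j.\end{cases}\tag{2.1}$$

The unused parameters $p_1,a_1,b_1,h_1,q_n,a_n,g_n,b_n$ are set to zero. For order $\{1;2\}$, the parameters $g_k,b_k,h_k$ are matrices of sizes $1\times2$, $2\times2$ and $2\times1$.

Consider one column $Ax=r$ of (1.1), and write

$$\omega_k=(p_k,a_k,q_k,d_k,g_k,b_k,h_k,r_k).$$

Let each component of $\omega_k$ range over an interval. Then $\omega_k$ ranges over a box $\mathcal B_k$, and $\omega=(\omega_1,\dots,\omega_n)$ ranges over $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_n$.

**Definition 2.1.** The box $\mathcal B$ is *regular* if $\det A\ne0$ on $\mathcal B$. In that case $[\underline x_i,\overline x_i]$ denotes the range of $x_i$ on $\mathcal B$, and $w_i=\overline x_i-\underline x_i$. These $n$ intervals form the *solution hull*.

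If the boxes defined by (1.2) are regular and column $j$ has hull $[\underline x_{ij},\overline x_{ij}]$, then

$$\mathscr K(\eta)=\frac{\max_{i,j}\max\{\overline x_{ij}-X_{ij},\ X_{ij}-\underline x_{ij}\}}{\eta\|X\|_{\max}}.\tag{2.2}$$

Partition the system after index $k$:

$$A=\begin{bmatrix}A_k&\mathbf g\mathbf h^\top\\ \mathbf p\mathbf q^\top&A_k'\end{bmatrix},\qquad r=\begin{bmatrix}\mathbf r\\ \mathbf r'\end{bmatrix}.$$

Here $\mathbf q_j=a_k\cdots a_{j+1}q_j$ and $\mathbf g_j=g_jb_{j+1}\cdots b_k$ for $j\le k$, while $\mathbf p_j=p_ja_{j-1}\cdots a_{k+1}$ and $\mathbf h_j=b_{k+1}\cdots b_{j-1}h_j$ for $j>k$. Define

$$\begin{aligned}z_k&=(\alpha_k,\beta_k,\gamma_k)^\top=\big(\det A_k,\ \mathbf q^\top(\operatorname{adj}A_k)\mathbf g,\ \mathbf q^\top(\operatorname{adj}A_k)\mathbf r\big)^\top,\\ z_k'&=(\alpha_k',\beta_k',\gamma_k')^\top=\big(\det A_k',\ \mathbf h^\top(\operatorname{adj}A_k')\mathbf p,\ \mathbf h^\top(\operatorname{adj}A_k')\mathbf r'\big)^\top,\end{aligned}$$

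with $z_0=z_n'=e_1$. The vector $z_k$ depends only on $\omega_1,\dots,\omega_k$, and $z_k'$ only on $\omega_{k+1},\dots,\omega_n$. Reversing the order of the indices exchanges $z$ with $z'$ and $(p,a,q)$ with $(g,b,h)$. Every statement about $z$ therefore has a counterpart for $z'$.

The next lemma is a division-free form of the usual elimination recurrences for quasiseparable matrices; compare [9].

**Lemma 2.1.**

1. We have $z_k=T(\omega_k)z_{k-1}$, where
$$T(p,a,q,d,g,b,h,r)=\begin{bmatrix}d&-ph&0\\ qg&abd-agh-pqb&0\\ qr&-ahr&ad-pq\end{bmatrix}.\tag{2.3}$$
2. For every $k$, $\det A=\alpha_k\alpha_k'-\beta_k\beta_k'$.
3. If $A$ is nonsingular, then $x_i=\nu_i/\det A$. Here, with $z_{i-1}=(\alpha,\beta,\gamma)^\top$ and $z_i'=(\alpha',\beta',\gamma')^\top$,
$$\nu_i=r_i(\alpha\alpha'-a_ib_i\beta\beta')-\gamma(p_i\alpha'-a_ig_i\beta')-\gamma'(g_i\alpha-p_ib_i\beta).\tag{2.4}$$

*Proof.* Parts 1 and 2 are polynomial identities, so we may assume that the leading blocks are nonsingular. Let $\mathbf q,\mathbf g,\alpha,\beta$ refer to index $k-1$, and drop the subscript of $\omega_k$. Then

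$$A_k=\begin{bmatrix}A_{k-1}&h\mathbf g\\p\mathbf q^\top&d\end{bmatrix},\qquad \det A_k=d\alpha-ph\beta.$$

For any vector $\mathbf y$ and scalar $y$, block elimination gives

$$\begin{bmatrix}a\mathbf q\\q\end{bmatrix}^\top(\operatorname{adj}A_k)\begin{bmatrix}\mathbf y\\y\end{bmatrix}=(ad-pq)\,\mathbf q^\top(\operatorname{adj}A_{k-1})\mathbf y+y(q\alpha-ah\beta).$$

The choices $(\mathbf y,y)=(b\mathbf g,g)$ and $(\mathbf r,r)$ prove part 1. Part 2 follows by taking the determinant of the Schur complement $A_k'-(\beta_k/\alpha_k)\mathbf p\mathbf h^\top$.

For part 3, put $s_0=t_n=0$, $s_k=a_ks_{k-1}+q_kx_k$ and $t_{k-1}=b_kt_k+h_kx_k$. Multiplying the two block rows of $Ax=r$ by $\mathbf q^\top\operatorname{adj}A_k$ and $\mathbf h^\top\operatorname{adj}A_k'$ yields

$$\alpha_ks_k+\beta_kt_k=\gamma_k,\qquad \beta_k's_k+\alpha_k't_k=\gamma_k'.\tag{2.5}$$

The first relation for $k=i-1$, the $i$-th equation of the system, and the second relation for $k=i$ read

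$$\begin{bmatrix}\alpha&h_i\beta&b_i\beta\\p_i&d_i&g_i\\a_i\beta'&q_i\beta'&\alpha'\end{bmatrix}\begin{bmatrix}s_{i-1}\\x_i\\t_i\end{bmatrix}=\begin{bmatrix}\gamma\\r_i\\\gamma'\end{bmatrix}.$$

By parts 1 and 2, this matrix has determinant $\det A$. Cramer's rule gives (2.4). ∎

**Remark 2.1.** For $k<i$, both $\nu_i$ and $\det A$ are linear forms in $z_k$ whose coefficients depend only on $\omega_{k+1},\dots,\omega_n$. Both are also multiaffine in $\omega$. On a regular box, $x_i$ is therefore monotone in each variable separately, and its extrema are attained at vertices of $\mathcal B$.

### 2.2 Convex polygons

We use the following classical binary searches [4, 15, 17].

**Lemma 2.2.** Let polygons with at most $N\ge2$ vertices be given by their cyclic vertex lists. Each of the following tasks takes $O(\log N)$ operations and accesses to the lists:

1. finding the extrema of a quotient of affine functions whose denominator does not vanish on the polygon;
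2. splitting the list according to the sign of an affine function;
3. testing whether a point belongs to the polygon and, if it does not, finding the tangents from it;
4. finding the outer common tangents of two polygons that are strictly separated by a line of known direction.

The quotient in part 1 reduces to an affine function by a projective map.

The next lemma is the planar case of the $\varepsilon$-kernel theorem [1, 3], which has its origin in Dudley's approximation of convex bodies [8]. We include a proof that uses only rational operations.

**Lemma 2.3.** Let $S$ be a set of $N\ge2$ points in a plane and let $J$ be a positive integer. In $O(N\log N)$ operations one can find $\widehat S\subseteq S$ with $O(J)$ points such that every affine function $f$ satisfies

$$\max_{\widehat S}f\ \ge\ \max_Sf-J^{-2}\big(\max_Sf-\min_Sf\big).$$

*Proof.* If $S$ is collinear, keep its two ends. Otherwise take points of $S$ with least and greatest first coordinate. An affine change of coordinates moves them to $(0,0)$ and $(1,0)$, places $S$ in $[0,1]\times[-1,1]$, and places some point of $S$ at height $\pm1$. Put $w=\max_Sf-\min_Sf$. Both linear coefficients of $f$ then have modulus at most $w$, so $|f(y)-f(y')|\le w\|y-y'\|_1$.

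Write the successive edges of $\operatorname{conv}S$ as $\lambda_ju_j$, with $\lambda_j>0$ and $\|u_j\|_1=1$. By convexity, $\sum\lambda_j\le6$ and $\sum\|u_{j+1}-u_j\|_1\le8$. Cut the boundary greedily into maximal chains that either consist of one edge or have both of these sums at most $1/J$. Every chain but the last violates one of the two bounds when the next edge is appended. Hence there are at most $20J+1$ chains. Let $\widehat S$ consist of their endpoints.

In a chain with several edges, each $u_j$ is within $1/J$ of the mean $\sum\lambda_ju_j/\sum\lambda_j$. Every vertex of the chain is therefore within $\ell_1$-distance $J^{-2}$ of the chord. This proves the inequality. ∎

## 3 The condition number at a finite level for $\{1;1\}$-quasiseparable coefficient matrices

In this section the box $\mathcal B$ is arbitrary. We first decide whether it is regular and then approximate the solution hull.

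Fix a vertex $\omega^0$ of $\mathcal B$. If $\det A(\omega^0)=0$, the box is not regular. Otherwise we may assume $\det A(\omega^0)>0$, after negating the first equation if necessary. For $z=(\alpha,\beta,\gamma)^\top$ put

$$\ell_k(z)=\alpha\,\alpha_k'(\omega^0)-\beta\,\beta_k'(\omega^0).\tag{3.1}$$

All these forms can be computed in $O(n)$ operations. By Lemma 2.1, $\ell_k(z_k(\omega))$ is the determinant at the point $(\omega_1,\dots,\omega_k,\omega^0_{k+1},\dots,\omega^0_n)$ of $\mathcal B$.

### 3.1 Regularity

The following theorem extends the tridiagonal test of [2].

**Theorem 3.1.** Regularity of $\mathcal B$ can be decided in $O(n)$ operations. If $\mathcal B$ is regular, the same computation gives, for each $k$, two values of $(\alpha_k,\beta_k)$ on $\mathcal B$ of which every other value is a nonnegative combination.

*Proof.* We maintain the invariant that $\ell_k$ is positive on all values of $(\alpha_k,\beta_k)$ and that two known values generate the others. For $k=0$ both are $(1,0)$.

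Suppose that the invariant holds for $k-1$. Apply the leading $2\times2$ block of $T(v)$ to the two generators, for every vertex $v$ of $\mathcal B_k$. This gives a bounded number of candidates, each of which is a value of $(\alpha_k,\beta_k)$. If $\ell_k\le0$ at a candidate, then the connected set $\mathcal B$ contains a point with $\det A=0$, and we stop.

Otherwise all candidates lie in the open half-plane $\ell_k>0$. Since $T$ is multiaffine, every $T(\omega_k)$ is a convex combination of the matrices $T(v)$. So every value of $(\alpha_k,\beta_k)$ is a nontrivial nonnegative combination of candidates. We restore the invariant by keeping the two candidates with extreme directions.

If we reach $k=n$, then $\det A=\ell_n(z_n)>0$ throughout $\mathcal B$. ∎

### 3.2 An approximation scheme

Let $\mathcal B$ be regular, and put

$$\Delta=\frac{\max_{\mathcal B}|\det A|}{\min_{\mathcal B}|\det A|}.$$

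We run the recurrence (2.3) on sets of vectors and discard most of them at each step, as in the approximation schemes for knapsack problems [11]. The difficulty is that the retained vectors must serve for every choice of the remaining parameters, including choices that make $A$ nearly singular. This is possible because all the resulting denominators are nonnegative combinations of two of them.

**Lemma 3.1.** Let $Z$ be a set of $N\ge2$ values of $z_k$ on $\mathcal B$, and let $J$ be a positive integer. Given the output of Theorem 3.1 for the reversed system, one can find in $O(N\log N)$ operations a subset $\widehat Z$ of size $O(J(1+\log\Delta))$ with the following property. For every $i>k$ and every admissible choice of $\omega_{k+1},\dots,\omega_n$,

$$\max_{\widehat Z}x_i\ge\max_Zx_i-2J^{-2}w_i,\qquad \min_{\widehat Z}x_i\le\min_Zx_i+2J^{-2}w_i.$$

Here $x_i$ is regarded as a function of $z_k$, as in Remark 2.1.

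*Proof.* Theorem 3.1 supplies two generating values of $(\alpha_k',\beta_k')$. Let $D_1,D_2$ be the corresponding linear forms $z\mapsto\alpha\alpha_k'-\beta\beta_k'$. Their values on $Z$ are determinants of matrices in the family, so $D_2/D_1\in[\Delta^{-1},\Delta]$ on $Z$.

Sort $Z$ by this ratio. Divide it greedily into at most $1+2\log_2\Delta$ groups, in each of which the ratio varies by a factor of at most $2$. Scale the vectors into the plane $D_1=1$, which does not change $x_i$. Apply Lemma 2.3 to each group, and let $\widehat Z$ consist of the original vectors that were selected.

Now fix $i$ and $\omega_{k+1},\dots,\omega_n$. Then $x_i=\nu/D$, where $\nu$ is linear and $D=\mu_1D_1+\mu_2D_2$ with $\mu_1,\mu_2\ge0$. On one scaled group we therefore have $D_0\le D\le2D_0$ for some $D_0>0$.

Let $M$ be the maximum of $x_i$ on this group. The linear form

$$f=\nu-MD=D\,(x_i-M)$$

has maximum $0$ on the group and minimum at least $-2D_0w_i$. By Lemma 2.3, some selected vector has $f\ge-2J^{-2}D_0w_i$, and hence $x_i\ge M-2J^{-2}w_i$. Taking the maximum over the groups proves the first inequality. Replacing $\nu$ by $-\nu$ proves the second. ∎

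**Theorem 3.2.** Let $\mathcal B$ be regular, let $0<\varepsilon<1/2$, and put $\Lambda=(1+\log\Delta)\sqrt{n/\varepsilon}$. In $O(n\Lambda\log\Lambda)$ operations one can compute, for all $i$ together, values $x_i^-$ and $x_i^+$ taken by $x_i$ on $\mathcal B$ such that

$$x_i^-\le\underline x_i+\varepsilon w_i,\qquad x_i^+\ge\overline x_i-\varepsilon w_i.$$

For rational data, the bit complexity is polynomial in the input length and $1/\varepsilon$.

*Proof.* Take $J=\lceil\sqrt{2n/\varepsilon}\,\rceil$ and $Z_0=\{e_1\}$. For $k=1,\dots,n-1$, obtain $Z_k$ by applying Lemma 3.1 to

$$\{T(v)z:\ z\in Z_{k-1},\ v\text{ a vertex of }\mathcal B_k\}.\tag{3.2}$$

A set with one element is kept as it is. Construct $Z_n',\dots,Z_1'$ in the same way from the other end. All these sets have $O(\Lambda)$ elements. Let $x_i^+$ and $x_i^-$ be the extrema of $\nu_i/\det A$ over $z_{i-1}\in Z_{i-1}$, $z_i'\in Z_i'$ and the vertices $\omega_i$ of $\mathcal B_i$.

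To bound the error, start from a vertex $\omega$ at which $x_i=\overline x_i$, and let $k$ run from $1$ to $i-1$. If $z_{k-1}(\omega)\in Z_{k-1}$, then $z_k(\omega)$ belongs to (3.2). By Lemma 3.1, we can replace $\omega_1,\dots,\omega_k$ so that $z_k(\omega)\in Z_k$, while $x_i$ decreases by at most $\varepsilon w_i/n$. Next treat the indices $n,n-1,\dots,i+1$ in the same way, which leaves $\omega_1,\dots,\omega_i$ unchanged. After these $n-1$ replacements we have one of the choices in the definition of $x_i^+$. Thus $x_i^+\ge\overline x_i-\varepsilon w_i$. The minimum is treated likewise.

The two sweeps cost $O(n\Lambda\log\Lambda)$ operations. To find $x_i^\pm$, form the convex hull of $Z_{i-1}$ scaled into the plane $\ell_{i-1}=1$. For each of the $O(\Lambda)$ pairs $(\omega_i,z_i')$, apply Lemma 2.2(1). This costs $O(\Lambda\log\Lambda)$ for each $i$.

For rational data, every stored vector is obtained from $e_1$ by at most $n$ matrices (2.3) evaluated at vertices, so it has polynomial bit length. The same is true of the numbers formed in Lemmas 2.2 and 2.3, and these are not carried from one step to the next. Finally, the extrema of $\det A$ are attained at vertices. They are nonzero rationals of polynomial bit length, so $\log\Delta$ is polynomially bounded. ∎

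**Remark 3.1.** The algorithm does not need to know $\Delta$. It also gives guaranteed outer bounds, since $w_i\le(x_i^+-x_i^-)/(1-2\varepsilon)$. Taking $a_k=b_k=0$ and $q_k=h_k=1$ shows that it applies to every regular tridiagonal interval system.

Each width in (2.2) is at most $2\eta\|X\|_{\max}\mathscr K(\eta)$. Applying Theorem 3.2 to each column with $\varepsilon/2$ therefore gives the following result.

**Corollary 3.1.** For a $\{1;1\}$-quasiseparable matrix, arbitrary weights and any $\eta>0$, one can decide in $O(n)$ operations whether $\mathscr K(\eta)$ is finite. If it is, a number in $[(1-\varepsilon)\mathscr K(\eta),\mathscr K(\eta)]$ can be computed in $O(mn\Lambda\log\Lambda)$ operations. For rational data this is a fully polynomial approximation scheme.

## 4 Exact evaluation for tridiagonal coefficient matrices

In this section we show that no approximation is needed for a tridiagonal matrix whose off-diagonal entries have fixed signs.

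Take $a_k=b_k=0$ for all $k$, and $q_k=h_{k+1}=1$ for $k<n$. Then $p_k=A_{k,k-1}$ and $g_k=A_{k,k+1}$, and for $k<n$ the recurrence (2.3) becomes

$$(\alpha,\beta,\gamma)\longmapsto(d\alpha-p\beta,\ g\alpha,\ r\alpha-p\gamma).\tag{4.1}$$

Call an interval *signed* if it excludes zero or equals $\{0\}$. Throughout this section, $\mathcal B$ is regular with $\det A>0$, and the intervals of all $p_k$ and $g_k$ are signed. The intervals of $d_k$ and $r_k$ are arbitrary.

Let $C_k\subset\mathbb R^3$ be the convex cone generated by the values of $z_k$. The form $\ell_k$ in (3.1) is positive on $C_k\setminus\{0\}$, so $C_k$ is the cone over a polygon. We represent it by a cyclic list of generators of its extreme rays. The cones $C_k'$ are defined in the same way from $z_k'$.

**Lemma 4.1.** Let $\Pi\subset\mathbb R^2$ be a polygon, $I$ an interval that excludes zero, and $\Sigma$ a segment. Each of the polygons $\operatorname{conv}(I\cdot\Pi)$ and $\Pi+\Sigma$ is obtained by cutting the boundary of $\Pi$ into at most two chains and applying one scaling or translation to each chain. In particular, each has at most two more vertices than $\Pi$.

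*Proof.* After a change of sign, $I=[\lambda_1,\lambda_2]$ with $\lambda_1>0$. If $0\in\Pi$, the first polygon is $\lambda_2\Pi$. Otherwise consider a linear function. Its maximum over $I\cdot\Pi$ is attained on $\lambda_2\Pi$ if its maximum over $\Pi$ is nonnegative, and on $\lambda_1\Pi$ otherwise. So the two tangents from the origin cut the boundary into a far chain, which is scaled by $\lambda_2$, and a near chain, which is scaled by $\lambda_1$.

For $\Sigma=[y_1,y_2]$, the sign of the linear function at $y_2-y_1$ decides which endpoint is added. The cuts are then made at the two tangents parallel to $\Sigma$. In both cases only the two cut vertices can be used twice. ∎

**Proposition 4.1.** For $k<n$, the cone $C_k$ has at most $16k+1$ extreme rays. Lists for all these cones can be built in $O(n\log^2n)$ operations, in such a way that any entry of any list is accessible in $O(\log n)$ operations.

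*Proof.* The cone $C_k$ is generated by the images under (4.1) of the generators of $C_{k-1}$. Divide these generators into three groups according to the sign of $\alpha$. Assume first that the interval of $g$ excludes zero.

At most two generators have $\alpha=0$. Such a generator is mapped to $-p(\beta,0,\gamma)$. Regularity excludes $p=0$ here, so its images lie on a single ray.

Each of the other two groups is a consecutive part of the list, and its points $(\beta/\alpha,\gamma/\alpha)$ are the vertices of a polygon $\Pi$. The image of a generator is

$$\alpha g\,(\xi,1,\upsilon),\qquad\text{where}\quad(\xi,\upsilon)=g^{-1}\Big((d,r)-p\,\big(\beta/\alpha,\gamma/\alpha\big)\Big).\tag{4.2}$$

The sign of $\alpha g$ is constant in the group. We therefore need only the convex hull of the points $(\xi,\upsilon)$. It is obtained from $\Pi$ by four operations of the kind in Lemma 4.1: scaling by the interval of $-p$, adding a horizontal segment, adding a vertical segment, and scaling by the interval of $g^{-1}$. If $p=0$, the first operation simply returns $\{0\}$. Each of the two groups gains at most eight generators, so the total increase is at most $16$.

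The images of the three groups lie in the sets $\beta>0$, $\beta=0$ and $\beta<0$, in some order. In the plane $\ell_k=1$ they are separated by parallel lines. Two applications of Lemma 2.2(4) merge them into the list of $C_k$.

If $g=0$, omit the last scaling. The images are then $\alpha(\xi,0,\upsilon)$, and regularity forces $\xi\ne0$. Now $C_k$ lies in the plane $\beta=0$ and has at most two extreme rays. They are found among the extrema of $\upsilon/\xi$ in the two groups and the images of the generators with $\alpha=0$.

Thus one step consists of a bounded number of searches from Lemma 2.2 and a bounded number of list manipulations. The manipulations are splitting, concatenation, reversal, insertion or deletion of one vector, and multiplication of a whole list by a $3\times3$ matrix. Redundant generators can arise only at the junctions of chains, where they are detected and deleted.

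Store a list in the leaves of a balanced binary tree. Each node carries the size of its subtree, a reversal bit, and a matrix that is still to be applied to the whole subtree. The bit and the matrix are passed to the children before a node is restructured. An access or a manipulation then costs $O(\log n)$. Copying the modified nodes keeps all earlier lists available [7]. One step costs $O(\log^2n)$, as required. ∎

**Theorem 4.1.** The exact solution hull of a regular tridiagonal interval system with signed off-diagonal intervals can be computed in $O(n\log^3n)$ operations. For rational data the bit complexity is polynomial.

*Proof.* Build all the cones $C_k$ and $C_k'$ by Proposition 4.1. For $i<n$ we have $s_i=x_i$ and $t_i=x_{i+1}$, so (2.5) gives

$$x_i=x_i(z,z')=\frac{\gamma\alpha'-\beta\gamma'}{\alpha\alpha'-\beta\beta'}.$$

The denominator is positive for all nonzero $z\in C_i$ and $z'\in C_i'$. Numerator and denominator are bilinear, so the maximum over these pairs is $\overline x_i$. Moreover, $x_i(z,z')\ge\lambda$ if and only if

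$$\Phi_\lambda(z,z'):=\alpha'(\gamma-\lambda\alpha)-\beta(\gamma'-\lambda\beta')\ge0.$$

If $\beta$ vanished somewhere on $C_i\setminus\{0\}$ and $\alpha'$ vanished somewhere on $C_i'\setminus\{0\}$, the denominator would vanish. Hence one of these two coordinates has a constant nonzero sign.

Suppose that it is $\alpha'$. Normalize $|\alpha'|=1$, so that $C_i'$ becomes a polygon in the $(\beta',\gamma')$-plane. Let $z'_+(\lambda)$ and $z'_-(\lambda)$ be vertices that maximize and minimize $\gamma'-\lambda\beta'$. For every $z$, one of these two vertices maximizes $\Phi_\lambda(z,\cdot)$. Put

$$\Psi(\lambda)=\max_\pm\ \max_{0\ne z\in C_i}x_i\big(z,z'_\pm(\lambda)\big).$$

Then $\Psi(\lambda)\le\overline x_i$ for all $\lambda$, and

$$\lambda\le\overline x_i\iff\Psi(\lambda)\ge\lambda.\tag{4.3}$$

In particular, $\Psi(\overline x_i)=\overline x_i$. One evaluation of $\Psi$ takes four searches from Lemma 2.2(1), that is, $O(\log^2n)$ operations.

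The vertex $z'_+(\lambda)$ changes only when $\lambda$ passes the slope of an edge of the upper boundary of the polygon, and these slopes are ordered. A binary search among them, using the test (4.3), identifies $z'_+(\overline x_i)$. A search along the lower boundary identifies $z'_-(\overline x_i)$. From these two vertices we compute $\Psi(\overline x_i)=\overline x_i$. The cost is $O(\log^3n)$.

If instead $\beta$ has constant sign, normalize $|\beta|=1$. Then $\Phi_\lambda$ depends on $z$ only through $\gamma-\lambda\alpha$, and the same argument applies with the two cones exchanged. The minima are obtained by negating $r$, and the case $i=n$ by reversing the indices.

Every stored matrix or vector is a product of $O(n)$ factors whose entries are $0$, $\pm1$, or, up to sign, input numbers and their reciprocals. This gives the claim on bit complexity. ∎

**Corollary 4.1.** Let $a_k=b_k=0$ in (2.1), with the other parameters arbitrary. For the natural weights and $0<\eta<1$, the exact value of $\mathscr K(\eta)$ can be computed in $O(mn\log^3n)$ operations.

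*Proof.* The entries $p_{k+1}q_k$ and $g_kh_{k+1}$ range independently over signed intervals. Apply Theorem 3.1, Theorem 4.1 and (2.2). ∎

**Remark 4.1.** Lemma 4.1 fails for $I=[-1,1]$, because $\operatorname{conv}(\Pi\cup-\Pi)$ can have twice as many vertices as $\Pi$. By the hardness result in [5], the sign hypothesis cannot be dropped from Theorem 4.1 unless P = NP.

## 5 Hardness under relative perturbations of the quasiseparable parameters

In this section we show that, unless P = NP, Corollary 4.1 does not extend to order $\{1;1\}$ and Corollary 3.1 does not extend to order $\{1;2\}$.

We encode PARTITION in a product of $2\times2$ matrices. We claim no novelty for this device, which to our knowledge also underlies the tridiagonal result in [5]. Two new obstacles arise under the natural weights. First, no parameter can change sign, so a free sign has to be produced by cancellation in $b-gh/d$. Second, no nonzero parameter can be held fixed, so the effect of all the unwanted perturbations has to be compensated.

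**Theorem 5.1.** Fix a rational $\eta\in(0,1)$. Computing $\mathscr K(\eta)$ exactly for $\{1;1\}$-quasiseparable matrices with rational parameters and the natural weights is NP-hard. This holds even if $m=1$, $B$ has one nonzero entry, and all perturbed matrices are nonsingular.

*Proof.* Let $c_1,\dots,c_N$ be nonnegative integers. PARTITION asks whether $\sum\sigma_ic_i=0$ for some $\sigma\in\{\pm1\}^N$. By appending zeros we may assume $(1+\eta)^N\ge8$. Put

$$\rho=\frac{1-\eta}{1+\eta},\qquad \kappa_\pm=\frac{1\pm\rho^3}{2},\qquad W=\sum_ic_i,\qquad l_i=\frac52\kappa_-c_i\Big(\sum_{j>i}c_j-\sum_{j<i}c_j\Big).$$

Write $\langle y\rangle=\{ty:\rho\le t\le1\}$. Under the natural weights, this is the range of a parameter with nominal value $y/(1+\eta)$. A small rational $\tau>0$ will be chosen below.

*The construction.* Let $n=3N+3$. The indices $2,\dots,n-1$ have, in order, the types

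$$\mathsf S,\mathsf L_1,\mathsf U_1,\ \mathsf S,\mathsf L_2,\mathsf U_2,\ \dots,\ \mathsf S,\mathsf L_N,\mathsf U_N,\ \mathsf S.$$

Let $d_k\in\langle1/\rho\rangle=[1,1/\rho]$ for all $k$, and $a_k\in\langle1\rangle$ for $1<k<n$. Let $r=r_1e_1$ with $r_1\in\langle1\rangle$. In the following table, an entry $y$ stands for the range $\langle y\rangle$.

| Index or type | $p$ | $q$ | $g$ | $b$ | $h$ |
|---|---|---|---|---|---|
| $1$ | $0$ | $1$ | $1/2$ | $0$ | $0$ |
| $\mathsf S$ | $0$ | $0$ | $\frac{1+\rho}{1-\rho^4}$ | $\frac{1+\rho^3}{1-\rho^4}$ | $1$ |
| $\mathsf L_i$ | $0$ | $1$ | $\tau c_i$ | $1$ | $0$ |
| $\mathsf U_i$ | $1$ | $0$ | $0$ | $1$ | $-\tau c_i-\tau^2l_i$ |
| $n$ | $-1$ | $0$ | $0$ | $0$ | $-1/2$ |

For $1<k<n$, the matrix $T(\omega_k)/d_k$ is block diagonal with last entry $a_k$. For the three types, its leading block is

$$\begin{bmatrix}1&0\\0&a_k\delta\end{bmatrix},\qquad\begin{bmatrix}1&0\\\tau c_i\varphi_i&a_kb_k\end{bmatrix},\qquad\begin{bmatrix}1&(\tau c_i+\tau^2l_i)\psi_i\\0&a_kb_k\end{bmatrix},\tag{5.1}$$

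respectively. Here $\varphi_i$ and $\psi_i$ range over $[\rho^3,1]$. The quantity $\delta=b-gh/d$ ranges over exactly $[-1,1]$, because

$$\frac{(1+\rho^3)-\rho^3(1+\rho)}{1-\rho^4}=1,\qquad\frac{\rho(1+\rho^3)-(1+\rho)}{1-\rho^4}=-1.$$

Denote its successive instances by $\delta_1,\dots,\delta_{N+1}$, and let $G$ be the product of the blocks (5.1), with later indices on the left. Lemma 2.1 gives $\det A=D\prod_{1<k<n}d_k$ and $x_n=\Gamma/D$, where

$$\Gamma=|p_n|q_1r_1\prod_{1<k<n}a_k\in(0,1],\qquad D=\begin{bmatrix}d_n&-p_nh_n\end{bmatrix}G\begin{bmatrix}d_1\\q_1g_1\end{bmatrix}.$$

The variables in these formulas are the $\delta_i,\varphi_i,\psi_i$, the $a_k$, the $b_k$ of types $\mathsf L$ and $\mathsf U$, and the data at indices $1$ and $n$. They range independently over a box that does not depend on $\tau$, and $\Gamma$ and $D$ are multiaffine in them. For each vertex $v$ of this box, $y_v(\tau)=D/\Gamma$ is a polynomial in $\tau$. We minimize its first three coefficients in turn.

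*The constant coefficient.* At $\tau=0$,

$$D=d_1d_n-q_1g_1p_nh_n\prod a_k\prod_{\mathsf L,\mathsf U}b_k\prod\delta_i\ \ge\ \frac34.$$

Hence $y_v(0)\ge3/4$. Equality holds exactly when $d_1=d_n=1$, $\prod\delta_i=1$, and the variables $q_1,g_1,r_1,p_n,h_n,a_k,b_k$ all have maximal modulus.

At such a vertex put $\sigma_i=\delta_1\cdots\delta_i$. Every $\sigma\in\{\pm1\}^N$ occurs. Moving the diagonal sign matrices through the product gives

$$y_v(\tau)=\begin{bmatrix}1&-\tfrac12\end{bmatrix}G_N\cdots G_1\begin{bmatrix}1\\\tfrac12\end{bmatrix},\qquad G_i=\begin{bmatrix}1&(\tau c_i+\tau^2l_i)\sigma_i\psi_i\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\tau c_i\sigma_i\varphi_i&1\end{bmatrix}.$$

*The coefficient of $\tau$.* At these vertices it equals

$$\frac12\sum_ic_i\sigma_i(\psi_i-\varphi_i)\ \ge\ -\kappa_-W.$$

For each $\sigma$, equality is attained, and it holds exactly when

$$\sigma_i\varphi_i=\kappa_+\sigma_i+\kappa_-,\qquad\sigma_i\psi_i=\kappa_+\sigma_i-\kappa_-\tag{5.2}$$

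for all $i$ with $c_i>0$. If $c_i=0$, then $l_i=0$ and $G_i=I$.

*The coefficient of $\tau^2$.* Under (5.2) it equals

$$\sum_{i\le j}c_ic_j(\kappa_+\sigma_i+\kappa_-)(\kappa_+\sigma_j-\kappa_-)-\frac14\sum_{i<j}c_ic_j(\kappa_+\sigma_i-\kappa_-)(\kappa_+\sigma_j+\kappa_-)+\frac12\sum_il_i(\kappa_+\sigma_i-\kappa_-).$$

The part of the first two sums that is linear in $\sigma$ is

$$\frac54\kappa_+\kappa_-\sum_{i<j}c_ic_j(\sigma_j-\sigma_i).$$

The third sum cancels it, by the choice of $l_i$ and because $\sum l_i=0$. What remains is

$$y_2+\frac38\kappa_+^2\Big(\sum_i\sigma_ic_i\Big)^2,\qquad\text{where}\quad y_2=\frac58\rho^3\sum_ic_i^2-\frac38\kappa_-^2W^2.$$

*The choice of $\tau$.* Define

$$y_*(\tau)=\frac34-\kappa_-W\tau+\Big(y_2+\frac3{16}\kappa_+^2\Big)\tau^2.$$

We have shown that each $y_v-y_*$ is a nonzero polynomial, and that its lowest nonzero coefficient is negative for some $v$ if and only if a partition exists.

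Each coefficient of $y_v$ is a sum of $2^{O(n)}$ products of $O(n)$ factors, taken from an explicit list of $O(n)$ rationals. So we can compute in polynomial time a positive integer $C$ such that, for $y_*$ and for every $y_v$, the coefficients lie in $C^{-1}\mathbb Z$ and their moduli sum to at most $C$. Put $\tau=1/(4C^2)$. Then $y_v(\tau)-y_*(\tau)$ has the sign of its lowest nonzero coefficient. Also, $y_*$ and each $y_v$ differ from their values at $0$ by at most $1/4$.

Since $\Gamma\le1$, it follows that $D\ge1/2$ at all vertices, and hence everywhere. So the family is regular with $\det A\ge1/2$, and $x_n>0$ throughout. Furthermore, $\overline x_n=1/\min_vy_v(\tau)\ge1$, and

$$y_*(\tau)\,\overline x_n>1\ \text{ if a partition exists},\qquad y_*(\tau)\,\overline x_n<1\ \text{ otherwise}.\tag{5.3}$$

*Passing to $\mathscr K(\eta)$.* The nominal solution $x^0$ satisfies $0<x_n^0\le2(1+\eta)^{-N}\le1/4$. The largest deviation of $x_n$ from $x_n^0$ is therefore $\overline x_n-x_n^0\ge3/4$.

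By Cramer's rule and $\det A\ge1/2$, we can compute an integer $M$ of polynomial bit length with $\|x\|_\infty\le M$ throughout the family. Divide $d_n$ and $h_n$ by $4M$. This multiplies $x_n$ by $4M$ and does not change the other components, whose deviations are at most $2M$. For the new system, the numerator in (2.2) equals $4M(\overline x_n-x_n^0)$. Thus $\mathscr K(\eta)$ determines $\overline x_n$, and (5.3) decides PARTITION. ∎

**Corollary 5.1.** Fix a rational $\eta\in(0,1)$. For nonsingular $\{1;2\}$-quasiseparable matrices with rational parameters and the natural weights, it is NP-hard to decide whether $\mathscr K(\eta)=\infty$. Consequently, unless P = NP, no polynomial-time algorithm approximates $\mathscr K(\eta)$ within a finite factor on all such inputs.

*Proof.* Take the family above, before the scaling by $4M$. Add a second, decoupled component to the upper parameters. Its only nonzero entries are

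$$\tilde g_1\in\langle-y_*(\tau)\rangle,\qquad \tilde b_2,\dots,\tilde b_{n-1},\tilde h_n\in\langle1\rangle.$$

The new matrices are $A-\lambda e_1e_n^\top$, where $\lambda$ ranges over $[\rho^ny_*(\tau),y_*(\tau)]\subset(0,1]$ independently of $A$. Their determinants are

$$\det A\,\big(1-\lambda(A^{-1})_{n1}\big).$$

We have $(A^{-1})_{n1}=x_n/r_1$. So the product $\lambda(A^{-1})_{n1}$ is at most $2(1+\eta)^{-N}\le1/4$ at the nominal parameters, and its maximum is $y_*(\tau)\overline x_n$. By continuity and (5.3), it takes the value $1$ if and only if a partition exists. ∎

## 6 An example

In this section we show that neither the structured nor the unstructured condition number need be close to $\mathscr K(\eta)$, even for very small $\eta$.

**Example 6.1.** Let $M\ge1$ and

$$A=\begin{bmatrix}1&0&0&0\\1&1&0&0\\1&1&1&0\\1&1&1&M^{-1}\end{bmatrix},\qquad r=e_1,\qquad x=(1,-1,0,0)^\top.$$

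Take all lower parameters equal to $1$ and all upper parameters equal to $0$, with the natural weights. With $\theta_k=a_k-p_kq_k/d_k$, the perturbed solution is

$$x_1=\frac{r_1}{d_1},\qquad x_2=-\frac{p_2q_1x_1}{d_2},\qquad x_3=-\frac{p_3\theta_2q_1x_1}{d_3},\qquad x_4=-\frac{p_4\theta_3\theta_2q_1x_1}{d_4}.$$

The nominal values of $\theta_2$ and $\theta_3$ are zero. To first order, the largest changes of the four components are $2\eta$, $5\eta$, $4\eta$ and $0$. The structured condition number of [6, 14] is therefore $5$ for every $M$. The unstructured condition number is

$$\frac{\big\||A^{-1}||A||x|+|A^{-1}||r|\big\|_\infty}{\|x\|_\infty}=4M.$$

On the other hand, $\max|\theta_k|=4\eta/(1-\eta)$, so

$$\max|x_4|=16M\eta^2\,\frac{(1+\eta)^3}{(1-\eta)^4}.$$

For $M=10^{16}$ and $\eta=10^{-8}$, the two condition numbers predict errors of $5\cdot10^{-8}$ and $4\cdot10^8$. The true worst-case error $\eta\mathscr K(\eta)$ is approximately $16$.

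## 7 Concluding remarks

We have determined the complexity of the structured condition number of (1.1) when the perturbation level is kept positive. Under relative perturbations with $\eta<1$, it can be evaluated exactly in nearly linear time per column for tridiagonal matrices. For order $\{1;1\}$ it is NP-hard to evaluate but has a fully polynomial approximation scheme. For order $\{1;2\}$, even its finiteness is NP-hard to decide.

The algorithms assume exact arithmetic and independent perturbations of the entries of $B$. We have not implemented them or analysed their rounding errors. We have also not treated the Givens-vector representation via tangents of [6, 14], in which the matrix is not multiaffine in the parameters.
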